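# The Statistical Cost of Restarting: Tight Generalization Bounds for Learned Multigrid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett, Indyk and Wagner (COLT 2022) proved that two-level algebraic multigrid with a learned prolongation matrix has pseudo-dimension $O(\nu q\log m)$. Here $\nu$ is the number of learned weights, $m$ is the size of the coarse grid, and $q$ is the number of iterations. They gave no lower bound.

We determine how far this bound can be improved. For the stationary iteration that they analyze, the pseudo-dimension and the constant-scale fat shattering dimension are $\Theta(\nu\log(2mq))$. When the same multigrid cycle preconditions restarted GMRES, the linear dependence on $q$ is unavoidable. For every fixed restart length, $q$ restart cycles give dimension $\Theta(\nu(q+\log m))$, and on suitable sparsity patterns the matching sample lower bound holds for every learning procedure. The hard inputs are symmetric positive definite. We also show that the $k\log(d/k)$ term in their analysis of low rank approximation is tight for the proxy loss on which that analysis rests.

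## 1 Introduction

A linear solver is often run on many related systems, so it makes sense to tune its components on past inputs. In algebraic multigrid the main component to tune is the prolongation matrix, and Luz et al. [LGM+20] showed that its entries can be learned. The framework of Gupta and Roughgarden [GR17] asks how many past inputs such learning requires.

Bartlett, Indyk and Wagner [BIW22] gave general tools for answering this question in numerical linear algebra. Their bounds equal the number of learned weights times an overhead. For multigrid, the overhead is proportional to the number of iterations. If this were the truth, running a solver for longer would make it proportionally harder to train, although no weight has been added. To our knowledge, their multigrid bound has been neither improved nor complemented by a lower bound.

**Our contribution.** The answer depends on how the multigrid cycles are combined. Suppose the solver applies $t$ cycles in total. The pseudo-dimension is then as follows.

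| Method | Pseudo-dimension |
|---|---|
| Stationary iteration, bound of [BIW22] | $O(\nu t\log m)$ |
| Stationary iteration | $\Theta(\nu\log(2mt))$ |
| GMRES without restarts | $O(\nu\log(2mt))$ |
| GMRES with a fixed restart length | $\Theta(\nu(t+\log m))$ |

The upper bounds follow from a careful count of degrees. Our main work is in the lower bounds, particularly the last one. It shows that restarting, a standard way to save memory, makes the dependence of the sample complexity on $t$ exponentially worse. The effect is visible at constant accuracy: on the shattered inputs, the solver either removes almost all of the residual or almost none of it.

## 2 Background and Main Results

### 2.1 Generalization Framework

Let $\mathcal L$ be a class of loss functions from a set of inputs to $[0,1]$. Inputs $I_1,\dots,I_N$ are *pseudo-shattered* if there are thresholds $t_1,\dots,t_N$ such that all $2^N$ outcomes of the comparisons $L(I_z)>t_z$ occur as $L$ ranges over $\mathcal L$. They are *$\gamma$-fat shattered* if every outcome occurs with $|L(I_z)-t_z|>\gamma$ for all $z$. The largest such $N$ are denoted $\mathrm{pdim}(\mathcal L)$ and $\mathrm{fatdim}_\gamma(\mathcal L)$.

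The class has *$(\epsilon,\delta)$-uniform convergence* with a given number of samples if, for every input distribution, all empirical losses are within $\epsilon$ of their expectations with probability at least $1-\delta$. A procedure *$(\epsilon,\delta)$-learns* the class if, for every distribution, with probability at least $1-\delta$ it returns a member whose expected loss is within $\epsilon$ of the infimum.

### 2.2 Learning-Based Multigrid

An input is a system $Ax=b$, with $A\in\mathbb R^{n\times n}$ symmetric positive definite (SPD) and $\|b\|=1$. The initial guess is $0$, so the initial error is $e_0=-A^{-1}b$. The learned object is a matrix $P\in\mathbb R^{n\times m}$ of full column rank, supported on a fixed pattern of $\nu$ positions.

Let $A_{\rm low}$ be the lower triangular part of $A$, including the diagonal. A Gauss–Seidel sweep multiplies the error by $G=I-A_{\rm low}^{-1}A$. For fixed $s_1,s_2\ge1$, a multigrid cycle multiplies it by
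$$E_P=G^{s_2}\big(I-P(P^TAP)^{-1}P^TA\big)G^{s_1}.$$
We write $s=s_1+s_2$, and consider two methods.

- **Stationary iteration**, as in [BIW22, Section 6], sets $e_{i+1}=E_Pe_i$.
- **GMRES($r$)** [SS86], right-preconditioned by the cycle, sets $e_{i+1}=\pi(I-E_P)e_i$. The polynomial $\pi$ minimizes $\|Ae_{i+1}\|$ subject to $\deg\pi\le r$ and $\pi(0)=1$.

Thus GMRES(1) is multigrid with an exact line search on the residual. For both methods, the loss after $q$ updates is
$$L(P;A,b)=\min\{1,\|Ae_q\|^2\}.$$
This is the loss of [BIW22], truncated to $[0,1]$. The truncation is never active for GMRES, and our dimension bounds also hold without it. We denote the two classes by $\mathcal L_{\rm MG}$ and $\mathcal L_{{\rm GMRES}(r)}$.

**Definition 2.1.** A pattern is *admissible* if the following hold.

1. There are $m$ distinct *coarse rows*, the $j$th of which has a position in column $j$.
2. The remaining *fine rows* number at least $n/2$, and contain at least $\nu/2$ positions.
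3. The largest number of positions in a row, times the largest number in a column, is at most $\nu/\sqrt m$.

Examples are linear and bilinear interpolation on large enough grids, and aggregation with equal aggregates of size at least two. Adding empty rows preserves admissibility.

### 2.3 Our Main Results

Let $n_0=\lceil50(r+\sqrt m)\rceil$, with the convention $r=1$ for the stationary iteration. Both theorems concern an arbitrary admissible pattern with $n\ge4n_0$, and arbitrary $q,s_1,s_2\ge1$. Their implied constants are absolute.

**Theorem 2.2.** *For $0<\gamma\le1/3$, both $\mathrm{fatdim}_\gamma(\mathcal L_{\rm MG})$ and $\mathrm{pdim}(\mathcal L_{\rm MG})$ are $\Theta(\nu\log(2mq))$. Furthermore,*
$$\Omega\big(\nu(q+\log m)\big)\le\mathrm{fatdim}_\gamma(\mathcal L_{{\rm GMRES}(r)})\le\mathrm{pdim}(\mathcal L_{{\rm GMRES}(r)})\le O\big(\nu(q\log(2r)+\log m)\big).$$

**Theorem 2.3.** *Let $\epsilon,\delta>0$ be below a small enough constant. For either class, let $N_-$ and $N_+$ be its lower and upper bounds in Theorem 2.2. Then $O(\epsilon^{-2}(N_++\log(1/\delta)))$ samples suffice for uniform convergence and for learning, and uniform convergence requires $\Omega(\epsilon^{-2}(N_-+\log(1/\delta)))$ samples.*

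*If the pattern has at least $n_0$ empty rows, then every procedure that $(\epsilon,\delta)$-learns $\mathcal L_{{\rm GMRES}(r)}$ requires*
$$\Omega\big(\epsilon^{-2}(\nu(q+\log m)+\log(1/\delta))\big)$$
*samples, and every procedure that learns $\mathcal L_{\rm MG}$ requires $\Omega(\epsilon^{-2}(\nu\log(2m)+\log(1/\delta)))$.*

The GMRES bounds match for every fixed $r$. For growing $r$, a factor of at most $\log(2r)$ remains. The upper bounds need no assumption on the pattern or on $n$, and the case $q=1$ covers GMRES without restarts.

**Remark 2.4 (on the hard inputs).** The matrices that force the dependence on $q$ are diagonal outside one principal block of order $O(r)$, however large $q$ is. They are very ill-conditioned, and we make no claim about narrower families such as discretized elliptic operators.

**Remark 2.5 (on precision).** As in [BIW22], arithmetic is exact. If each weight has $B$ bits, counting gives pseudo-dimension at most $\nu B$. Our GMRES lower bound therefore necessarily uses weights with $\Omega(q)$ bits.

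### 2.4 Technical Overview

Write $A$ as a Gram matrix. Every Gauss–Seidel update and the coarse correction then become orthogonal projections. With a suitable choice of vectors, multigrid simulates a small linear system in which a chosen weight of $P$ controls an eigenvalue, and the residual is measured in a seminorm of our choice.

The obstacle for GMRES is that its residual can only decrease. To distinguish loss $0$ from loss $1$ at time $q$, we make it compute while almost stagnating. We give a four-dimensional system whose residual barely moves, but whose step sizes follow the logistic map. This map exposes the bits of the weight one after another. A further coordinate grows so quickly that it is invisible until the last step. It then removes the residual exactly when a chosen bit has a prescribed value.

**Proof roadmap.** Section 3 proves the upper bounds. Section 4 presents the four-dimensional system as a warm-up, and Section 5 proves the lower bounds. Section 6 turns to low rank approximation. Appendix A derives Theorem 2.3.

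### 2.5 Related Work

Sakaue and Oki [SO23] improved the low rank approximation bound of [BIW22]. Khodak et al. [KCBT24] studied learning the relaxation parameter of a linear solver. Nguyen and Nguyen [NN26] proved lower bounds for tuning general piecewise polynomial objectives. Those bounds construct the objective, whereas here the algorithm is prescribed.

Our encodings draw on lower bounds for neural networks. Bit extraction appears in [GJ95, BMM98]. The contrast between logarithmic dependence on time for linear recurrences and linear dependence for nonlinear ones appears in [DS96, KS98], as does the use of a chaotic map. Storing a permutation to gain a logarithmic factor goes back to [Maa94, Sak93]. What is new here is the realization of these encodings by standard solvers on SPD inputs.

The projection view of Gauss–Seidel is standard [XZ02]. GMRES can follow prescribed convergence curves [GPS96, VL11], and restarted GMRES can be very sensitive to its initial residual [Emb03]. Shattering asks for more: one preconditioner must produce prescribed outcomes on many fixed systems at once.

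## 3 Upper Bounds from the Goldberg–Jerrum Framework

We use the following form of the framework.

**Theorem 3.1** ([GJ95]; see [BIW22, Appendix A]). *Suppose a class has $\nu$ real parameters. Suppose that for each input and threshold, whether the loss exceeds the threshold is determined by the signs of at most $N$ polynomials of degree at most $\Delta$ in the parameters. Then its pseudo-dimension is $O(\nu\log(2N\Delta))$.*

**Stationary iteration.** Let $d(P)=\det(P^TAP)$. By Cramer's rule, $d(P)$ and the entries of $d(P)E_P$ have degree at most $2m$. The comparison $\|AE_P^qe_0\|^2>t$ is therefore decided by one polynomial of degree at most $4mq$, giving $O(\nu\log(2mq))$. The degree estimate in [BIW22] is $O(m^q)$. The improvement comes from the linearity of the recurrence in the error, which makes degrees add.

**GMRES($r$).** Put $B=d(P)A(I-E_P)A^{-1}$. Suppose the current residual is $g/g_0$, where the vector $g$ and scalar $g_0$ are polynomial of degree at most $\Delta$. Let $K_j=[Bg,\dots,B^jg]$, and take the largest $j\le r$ with $\det(K_j^TK_j)\ne0$, or $j=0$ if there is none.

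A Krylov sequence stops growing at its first linear dependence, so the next residual is
$$\big(I-K_j(K_j^TK_j)^{-1}K_j^T\big)g/g_0.$$
It has the same form with degree bound $\Delta'=\Delta+2r(\Delta+2mr)$. Equivalently, $\Delta'+2mr=(2r+1)(\Delta+2mr)$.

Over all sequences of values of $j$, the rank tests and the final comparison use at most $2(r+1)^q$ polynomials, of degree at most $4mr(2r+1)^q$. Theorem 3.1 gives the claimed bound.

## 4 Warm-up: A Line Search That Iterates the Logistic Map

Given matrices $C,H$ and a vector $v_0$, the *line search* is the iteration
$$v_{i+1}=v_i-\hat\omega_iCv_i,\qquad\hat\omega_i=\frac{\langle Hv_i,HCv_i\rangle}{\|HCv_i\|^2}.$$
This is GMRES(1) with residual $Hv_i$.

Fix $\lambda_0\in\mathbb R$, and let $\lambda\ge0$ range over a bounded set. Define
$$\omega_0=\lambda-\lambda_0,\qquad\omega_{i+1}=\omega_i(1+\lambda-\omega_i).\tag{1}$$
For small $\theta>0$, take
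$$C=\theta\begin{pmatrix}0&-1\\1&3\end{pmatrix}\oplus(\theta\lambda)\oplus(1),\qquad Hx=(x_1+\theta x_3+\theta^2x_4,\ x_2),\qquad v_0=(1,0,1,-\lambda_0).$$
The first block of $C$ has the distinct positive eigenvalues $\theta(3\pm\sqrt5)/2$.

**Lemma 4.1.** *For each fixed $i$, uniformly in $\lambda$ as $\theta\to0$,*
$$\hat\omega_i=\omega_i+O(\theta),\qquad Hv_i=(1,0)+O(\theta),\qquad\theta^{-1}HCv_i=(0,1)+O(\theta).$$

*Proof.* We show by induction that $x=v_i$ equals $(1,0,1,\omega_i-\lambda)+O(\theta)$. This holds for $i=0$, and it implies the second assertion. We have
$$HCx=\big(-\theta x_2+\theta^2(\lambda x_3+x_4),\ \theta x_1+3\theta x_2\big),$$
which gives the third. In $\langle Hx,HCx\rangle$, the terms $\mp\theta x_1x_2$ cancel. Since $x_2=O(\theta)$, what remains is
$$\theta^2x_1(\lambda x_3+x_4)+O(\theta^3)=\theta^2\omega_i+O(\theta^3).$$
This gives the first assertion. The step changes $x_1,x_2,x_3$ by $O(\theta)$, and replaces $x_4$ by
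$$(1-\omega_i)(\omega_i-\lambda)+O(\theta)=\omega_{i+1}-\lambda+O(\theta).\qquad\square$$

## 5 Proof of the Lower Bounds

Throughout this section the method and the integers $n,m,q,r,s_1,s_2$ are fixed. In each limit, implied constants may depend on all previously fixed quantities.

### 5.1 Models and Codes

Either method can be run on an abstract triple $(T,H,v)$ with $Hv\ne0$. Here $T$ replaces $E_P$, the vector $v$ is the initial error, and $Hv_i$ is the residual. The loss is $\min\{1,\|Hv_q\|^2/\|Hv\|^2\}$.

For GMRES($r$), call the triple *nondegenerate* if the vectors $H(I-T)^jv_i$, $1\le j\le r$, are linearly independent for every $i<q$. For the stationary iteration, every triple is nondegenerate. A least squares solution depends continuously on its data at full column rank, so compactness gives the following.

**Fact 5.1.** *If a compact family of nondegenerate triples is perturbed by amounts tending uniformly to zero, then the perturbed triples are eventually nondegenerate and their losses converge uniformly.*

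Let $\mathcal G_p$ be the compact set of symmetric $p\times p$ matrices $\Gamma$ with $0\preceq\Gamma\preceq I$.

**Definition 5.2.** A *model* of size $D$ and arity $p$ consists of:

- a product $M=M_4M_3M_2M_1$ of symmetric $D\times D$ matrices with spectra in $[0,1]$;
- a matrix $W\in\mathbb R^{D\times p}$ with $\|W\|_2\le1$;
- a matrix $H$ with at most $D$ rows, and a vector $v\in\mathbb R^D$.

Put $T(\Gamma)=M^{s_2}(I-W\Gamma W^T)M^{s_1}$. We require $(T(\Gamma),H,v)$ to be nondegenerate for all $\Gamma\in\mathcal G_p$, and denote its loss by $\ell(\Gamma)$.

The matrix $\Gamma$ will be the only way in which $P$ affects the solver. For $\alpha\in\mathbb R$, $\beta>0$ and $y\in\mathbb R^p$, let
$$\Gamma_{\alpha,\beta}(y)=\mathrm{diag}\left(\frac{\beta^2}{\beta^2+(y_a-\alpha)^2}\right)_{a=1}^p.$$
For $p=1$, the map $\Gamma_{0,1}$ takes every value in $(0,1]$.

**Definition 5.3.** An *$\eta$-code* of length $N$ and arity $p$ specifies, for each $z\in[N]$, a pair $(\alpha_z,\beta_z)$ and two models of arity $p$ and size at most $p+r+7$. Their losses $\ell_{z,0},\ell_{z,1}$ must satisfy:

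1. For every $\chi\in\{0,1\}^N$ there is $y\in\mathbb R^p$ such that $\ell_{z,\chi_z}(\Gamma_{\alpha_z,\beta_z}(y))\le\eta$ for all $z$.
2. For every $z$ and $\Gamma\in\mathcal G_p$, we have $\max\{\ell_{z,0}(\Gamma),\ell_{z,1}(\Gamma)\}\ge1-\eta$.

### 5.2 Simulating a Model by Multigrid

Reserve the set $Z$ of the $n_0$ fine rows with fewest positions. Call the other fine rows *data rows*. Since $n\ge4n_0$, they contain at least $\nu/4$ positions.

A *group* is a list of positions $(i_1,j_1),\dots,(i_p,j_p)$ in data rows such that $(i_a,j_c)$ is outside the pattern whenever $a\ne c$. In particular, its rows are distinct and so are its columns.

Given real numbers $Y_{ij}$ for the positions in data rows, define $P_\rho(Y)$ as follows. Its entries at those positions are $1+\rho Y_{ij}$, its $j$th coarse row is the $j$th unit vector, and its reserved rows are zero. This matrix has full column rank.

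**Lemma 5.4.** *Fix a group of size $p$ and a pair $(\alpha,\beta)$. For $\rho>0$ there are maps $P\mapsto\Gamma_\rho(P)\in\mathcal G_p$, defined for all $P$ that vanish on $Z$, with the following properties as $\rho\to0$.*

*(a) For each fixed $Y$, we have $\Gamma_\rho(P_\rho(Y))\to\Gamma_{\alpha,\beta}(y)$, where $y_a=Y_{i_aj_a}$.*

*(b) For each model of arity $p$ with $9D+p\le n_0$, there are SPD inputs $I_\rho$ such that $L(P;I_\rho)-\ell(\Gamma_\rho(P))\to0$, uniformly over these $P$.*

*Proof.* We take $A$ to be the Gram matrix of linearly independent vectors $a_1,\dots,a_n$, and identify an error $e$ with $x=\sum_ie_ia_i$. The residual has entries $\langle a_i,x\rangle$. A Gauss–Seidel sweep projects $x$ onto $a_1^\perp,\dots,a_n^\perp$ in this order. The coarse correction is $I-\Pi_P$, where $\Pi_P$ is the orthogonal projection onto the span of the vectors $c_j=\sum_iP_{ij}a_i$.

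By Fact 5.1 we may shrink $M_1$ slightly, so assume $M_1\prec I$.

*The space.* Use the orthogonal sum $\mathcal S\oplus\mathcal S'\oplus\mathcal U\oplus\mathbb R^Z$. The first two summands are copies of $\mathbb R^D$, and $f'\in\mathcal S'$ denotes the copy of $f\in\mathcal S$. The space $\mathcal U$ has an orthonormal basis consisting of $g_1,\dots,g_p$, of $u_1,\dots,u_m$, and of the vectors $\bar u_i$ used below.

Let $w_a$ have the $a$th column of $W$ as its $\mathcal S$-component, and the $a$th column of $(I-W^TW)^{1/2}$ as its $g$-coordinates. Its other components are zero. The vectors $w_1,\dots,w_p$ are orthonormal.

*Rows outside $Z$.* Assign vectors as follows.

| Row | Vector |
|---|---|
| data row $i_a$ of the group | $-u_{j_a}$ |
| coarse row of column $j_a$ | $(1+\rho\alpha)u_{j_a}+\rho\beta w_a$ |
| any other data row $i$ | $\rho^2\bar u_i$ |
| coarse row of any other column $j$ | $\rho^{-1}u_j$ |

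These vectors are linearly independent. Define $\Gamma_\rho(P)_{ac}=\langle w_a,\Pi_Pw_c\rangle$. This matrix lies in $\mathcal G_p$. It does not depend on the model, because the table is written in the orthonormal system $(w,u,\bar u)$.

For $P=P_\rho(Y)$, the definition of a group gives
$$\rho^{-1}c_{j_a}\to\beta w_a+(\alpha-y_a)u_{j_a},$$
while $\rho c_j\to u_j$ for the other columns. These limits are nonzero and mutually orthogonal, which proves (a).

*Rows in $Z$.* Fill these rows in increasing order. For $l=1,2,3,4$, let $f_1,\dots,f_D$ be orthonormal eigenvectors of $M_l$, with eigenvalues $\mu_1,\dots,\mu_D$. Use $D$ rows for
$$h_a=\sqrt{1-\mu_a}\,f_a+\sqrt{\mu_a}\,f_a',$$
and the next $D$ rows for the vectors $f_a'$. Together these $2D$ projections send $f_a$ to $\mu_af_a$, so they apply $M_l$ to $\mathcal S$.

For $l=1$ only, insert between the two batches one *output row* for each nonzero row $H_j$ of $H$. Its vector is
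$$\rho^{-2}\sum_a\frac{H_jf_a}{\sqrt{1-\mu_a}}\,h_a.$$
It lies in the span of the $h_a$, so its projection has no effect after theirs. Its inner product with $x\in\mathcal S$ is $\rho^{-2}H_jx$.

Use $p$ further rows for $g_1,\dots,g_p$, and give each remaining reserved row $i$ the vector $\bar u_i$. Finally, add to every reserved vector $\rho$ times its own unit vector in $\mathbb R^Z$. All $n$ vectors are now independent, so $A$ is SPD.

Since $M_1\prec I$, the vector $v\in\mathcal S$ is a linear combination of the $h_a$ and $f_a'$ for $l=1$. Use its coefficients as the initial error $e_0$, which then represents $v+O(\rho)$. Set $b=-Ae_0/\|Ae_0\|$. This normalization does not change relative residuals.

*The limit.* The direction of every $a_i$ converges, so the sweep converges to an operator $G_0$ that does not depend on $P$. Each limiting direction either lies in $\mathcal S\oplus\mathcal S'$ or is a basis direction of $\mathcal U$. Projections of these two kinds commute, and every basis direction of $\mathcal U$ occurs. Hence
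$$G_0(x+u)=Mx\qquad(x\in\mathcal S,\ u\in\mathcal U),$$
however the reserved rows are interleaved with the others. Also, $\rho^2$ times the residual map converges to a map $H_0$ with $\|H_0x\|=\|Hx\|$ on $\mathcal S$.

Let $\Pi$ be any orthogonal projection onto a subspace of $\mathrm{span}(w,u,\bar u)$, and put $\Gamma_{ac}=\langle w_a,\Pi w_c\rangle$. For $x\in\mathcal S$, the vector $\Pi x$ lies in $\mathcal S\oplus\mathcal U$ and has $\mathcal S$-component $W\Gamma W^Tx$. Thus $G_0^{s_2}(I-\Pi)G_0^{s_1}$ preserves $\mathcal S$ and acts there as $T(\Gamma)$.

The triples $(G_0^{s_2}(I-\Pi)G_0^{s_1},H_0,v)$ therefore form a compact nondegenerate family, with losses $\ell(\Gamma)$. The actual solver is a uniformly vanishing perturbation of the member with $\Pi=\Pi_P$. Fact 5.1 gives (b). $\square$

**Corollary 5.5.** *Suppose there is an $\eta$-code of length $N$ and arity $p\le1+\sqrt m/16$. Then there are $N'\ge\nu N/(8p)$ pairs of SPD inputs $(I_{z,0},I_{z,1})$ such that:*

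1. *For every $\chi\in\{0,1\}^{N'}$, some $P_\chi$ vanishing on $Z$ has $L(P_\chi;I_{z,\chi_z})\le2\eta$ for all $z$.*
2. *Every $P$ vanishing on $Z$ has $\max_{a\in\{0,1\}}L(P;I_{z,a})\ge1-2\eta$ for all $z$.*

*In particular, if $\eta\le1/100$, the inputs $I_{z,0}$ are $\frac13$-fat shattered.*

*Proof.* By admissibility, placing one position in a group excludes at most $2\nu/\sqrt m$ positions from that group, counting itself. So $p-1$ positions exclude at most $\nu/8$. We can greedily form disjoint groups while more than $\nu/8$ unused data positions remain. This yields at least $\nu/(8p)$ groups.

The models satisfy $9D+p\le10p+9r+63\le n_0$. Apply Lemma 5.4 to every group and every model of the code. Given a labeling, let $Y$ contain in each group the vector $y$ that encodes that group's labels, and zero elsewhere. There are finitely many groups, models and labelings, so a single small $\rho$ makes all approximation errors at most $\eta$. Take $P_\chi=P_\rho(Y)$.

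The two inputs of a pair share the map $\Gamma_\rho$, which gives the second assertion. $\square$

### 5.3 Testing Whether a Signal Equals a Target

We build codes from real functions $f(\Gamma)$, called *signals*, and models that test whether $f(\Gamma)$ is near a given target.

**Lemma 5.6 (stationary test).** *Let $M,W$ be as in Definition 5.2, and let $f(\Gamma)=\phi^TT(\Gamma)^q\xi$ for fixed vectors $\phi,\xi$. For targets $t_0\ne t_1$, there are stationary models of size $D+2$ with losses*
$$\min\left\{1,\frac{4(f(\Gamma)-t_a)^2}{(t_0-t_1)^2}\right\},\qquad a=0,1.$$
*For every $\Gamma$, at least one of these losses is $1$.*

*Proof.* Extend $M$ by $\mathrm{diag}(1,0)$ and $W$ by zero rows. Take $H=\frac{2}{|t_0-t_1|}(\phi^T,-t_a,1)$ and $v=(\xi,1,c)$, with $c$ chosen so that $Hv=1$. The last coordinate vanishes after one step, which gives the stated loss. Every real number is at distance at least $|t_0-t_1|/2$ from one of the targets. $\square$

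For GMRES, the test function is
$$\Phi_\kappa(\tau)=\frac{(1-\tau)^2}{(1-\tau)^2+\kappa^2\tau^2},\qquad\kappa>0.$$

**Lemma 5.7 (GMRES test).** *Suppose a scalar $\lambda(\Gamma)$ and a $D'\times D'$ matrix $X(\Gamma)$ satisfy $\lambda\oplus X=C_1+W_1\Gamma W_1^T$ for fixed $C_1\succeq0$ and $W_1$. Fix $\lambda_0$ and $\xi$, define $\omega_i$ by (1), and let*
$$f(\Gamma)=\omega_0\omega_1\cdots\omega_{q-2}\cdot\xi^TX^q\xi.$$
*For every $t\ne0$ and $\kappa>0$, the function $\Phi_\kappa(f(\Gamma)/t)$ is a uniform limit on $\mathcal G_p$ of losses of GMRES($r$) models of size $D'+r+4$.*

*Proof.* All limits below are uniform in $\Gamma$.

*Step 1: a line search with the required loss.* Append to the system of Section 4 a block $c\in\mathbb R^{D'}$, on which $C$ acts as $\Lambda X$. Add $(\xi^Tc/t)(\kappa,-1)$ to the residual, and start from
$$c_0=(-1)^{q-1}\theta\Lambda^{-q}\xi.$$
Fix a small $\theta$ and let $\Lambda\to\infty$. We have $c_i=\prod_{l<i}(I-\hat\omega_l\Lambda X)c_0$. By induction, $c_i=O(\Lambda^{i-q})$ for $i\le q-1$. Indeed, for $i\le q-2$ this bound makes both $c_i$ and $\Lambda Xc_i$ vanish in the limit, so the step size tends to that of the four-dimensional system and stays bounded.

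Before the last step, $c_{q-1}$ still tends to zero. By Lemma 4.1, however,
$$\lim_{\Lambda\to\infty}\xi^T\Lambda Xc_{q-1}=\theta\big(f(\Gamma)+O(\theta)\big).$$
Put $\tau=f(\Gamma)/t$. In this limit the residual is $(1,0)+O(\theta)$, and the last search direction is
$$HCv_{q-1}=\theta\big((\kappa\tau,1-\tau)+O(\theta)\big).$$
The vector $(\kappa\tau,1-\tau)$ is bounded away from zero, and the squared distance of $(1,0)$ from its span is $\Phi_\kappa(\tau)$. Taking $\theta$ small and then $\Lambda$ large gives a nondegenerate line search whose loss is as close to $\Phi_\kappa(\tau)$ as we wish. Fix these values.

*Step 2: realizing the matrix.* Diagonalize the first block of $C$, absorbing the change of basis into $H$ and $v_0$. Then $C=C_0+W_0\Gamma W_0^T$ with $C_0\succeq0$. For small $\zeta>0$, set
$$M=(I-\zeta C_0)^{1/s},\qquad W=\sqrt\zeta\,W_0.$$
These are allowed in Definition 5.2, and $B:=I-T(\Gamma)=\zeta C+O(\zeta^2)$.

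Let $\mu_a=a/r$ for $0\le a<r$, and put $\psi(x)=x\prod_{a=1}^{r-1}(1-x/\mu_a)$. Then $\psi(B)/\zeta\to C$. Rescaling the matrix does not change the iterates of a line search. So for small $\zeta$, the line search with matrix $\psi(B)$ is nondegenerate and has nearly the same loss. Fix $\zeta$, and denote its iterates by $v_i$.

*Step 3: restart length $r$.* Extend $M$ by $\mathrm{diag}((1-\mu_a)^{1/s})_{a=0}^{r-1}$ and $W$ by zero rows. On the new coordinates $u=(u_0,\dots,u_{r-1})$, the matrix $I-T$ is $\mathrm{diag}(\mu_a)$, which is annihilated by $\psi$. Start from $u=\mathbf 1$, and append the entries $R(u_a-u_0)$, $1\le a<r$, to the residual. Note that $u_0$ always equals $1$.

Every polynomial available to GMRES($r$) has a unique expression
$$\pi(x)=1-\omega\psi(x)-R^{-1}\sum_{l=1}^{r-1}b_lx^l.$$
We claim that as $R\to\infty$, the old coordinates after $i$ cycles tend to $v_i$, and $R(u-\mathbf 1)\to0$. Assume this for some $i<q$. The least squares problem for $(\omega,b_1,\dots,b_{r-1})$ then has limiting right-hand side $(Hv_i,0)$ and limiting columns
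$$\big(H\psi(B)v_i,\ 0\big)\qquad\text{and}\qquad\big(0,\ (\mu_a^l)_{a=1}^{r-1}\big),\quad1\le l<r.$$
These are independent, by the Vandermonde determinant. So the problem has full rank for large $R$, the coefficient $\omega$ tends to the line search step, and every $b_l$ tends to zero. This proves the claim for $i+1$. The case $i=q$ proves the lemma. $\square$

We apply Lemma 5.7 with two targets satisfying $t_1\ge5t_0>0$. The numbers $f/t_0$ and $f/t_1$ cannot both lie in $[1/2,2]$, and $\Phi_\kappa\ge1-4\kappa^2$ outside that interval. So $\kappa=\sqrt\eta/4$ gives condition 2 of Definition 5.3. Since $\Phi_\kappa$ is continuous and vanishes at $1$, condition 1 follows once the ratio of each signal to its correct target can be made arbitrarily close to $1$.

### 5.4 Linear Dependence on the Number of Restarts

**Lemma 5.8.** *For $q\ge7$ and every $\eta>0$, GMRES($r$) has an $\eta$-code of arity $1$ and length $N=\lfloor q/7\rfloor$.*

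*Proof.* Let $K\to\infty$, and write $\sim$ for a ratio tending to $1$. The map $x\mapsto x(K-x)$ has two inverse branches from $(0,K]$ into itself:
$$g_0(x)=\frac{2x}{K+\sqrt{K^2-4x}}\sim\frac xK,\qquad g_1(x)=K-g_0(x)\sim K.$$

*Encoding.* Put $h=q-3N\ge4N$. Given $\chi\in\{0,1\}^N$, form a word $\sigma_0\cdots\sigma_q$ from $h$ zeros, a single one, and $N$ blocks. Block $z$ is $011$ if $\chi_z=0$, and $101$ if $\chi_z=1$.

Define an orbit backwards by $\bar\omega_q=K$ and $\bar\omega_i=g_{\sigma_i}(\bar\omega_{i+1})$. Every zero inside a block is followed by a one, so
$$\bar\omega_i\sim K^{1-h+i}\quad(i\le h),\qquad\bar\omega_i\sim K^{\sigma_i}\quad(i\ge h).\tag{2}$$
We encode $\chi$ by $\Gamma_\chi=\bar\omega_0\in(0,1)$, using $(\alpha_z,\beta_z)=(0,1)$.

*Decoding.* To read bit $z$, put $d=3(N-z)$. Use Lemma 5.7 with
$$\lambda=K-1+K^{-d}\Gamma,\qquad\lambda_0=K-1,\qquad X=\xi=1.$$
At $\Gamma=\Gamma_\chi$, recurrence (1) becomes
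$$\omega_0=K^{-d}\Gamma_\chi=O(K^{1-h}),\qquad\omega_{i+1}=\omega_i(K+\omega_0-\omega_i).$$
Each of the first $d$ steps multiplies by $K(1+O(K^{-h}))$. Thus $\omega_i=K^{i-d}\Gamma_\chi(1+O(K^{-h}))$ for $i\le d$.

From then on, the sequence follows the stored orbit. Write $\omega_{d+i}=\bar\omega_i(1+\varepsilon_i)$. Then $\varepsilon_0=O(K^{-h})$ and
$$1+\varepsilon_{i+1}=(1+\varepsilon_i)\left(1+\frac{\omega_0-\bar\omega_i\varepsilon_i}{K-\bar\omega_i}\right).$$
As long as $|\varepsilon_i|\le1$, there are two cases.

- If $\sigma_i=0$, then $\bar\omega_i\le2$, so $\varepsilon_{i+1}=O(|\varepsilon_i|+K^{-h})$.
- If $\sigma_i=1$, then $K-\bar\omega_i=\bar\omega_{i+1}/\bar\omega_i=\Omega(1/K)$, so $\varepsilon_{i+1}=O(K^2(|\varepsilon_i|+K^{-h}))$.

The signal $f=\omega_0\cdots\omega_{q-2}$ uses the stored orbit up to index $q-2-d=h+3z-2$. This is the first symbol of block $z$, and at most $2N-1$ ones precede it. All relevant errors are therefore $O(K^{4N-2-h})=o(1)$.

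By (2), each complete block contributes $(1+o(1))K^2$ to the product, whichever bit it encodes. The first symbol of block $z$ contributes $(1+o(1))K^{\chi_z}$. Hence
$$f(\Gamma_\chi)\sim K^{E_z+\chi_z}$$
for an integer $E_z$ independent of $\chi$. Take the targets $t_a=K^{E_z+a}$ with $K$ large enough. $\square$

### 5.5 The Logarithmic Terms

**Lemma 5.9.** *For all $p\ge1$ and $\eta>0$, both methods have $\eta$-codes of arity $p$ and length $\Omega(p\log(2p))$.*

*Proof.* Let $y$ range over the injections from $[p]$ to $[p+1]$. Let $J_l$ be the set of indices in $[p]$ whose $l$th binary digit is one. For each $\alpha\in[p+1]$ and each $l$, ask whether some $a\in J_l$ has $y_a=\alpha$.

There are $N_0=(p+1)\lceil\log_2(p+1)\rceil$ questions, and their answers determine $y$. So there are $(p+1)!=2^{\Omega(N_0)}$ answer vectors. If the largest shattered set of questions has size $N$, the Sauer–Shelah lemma bounds this number by $(eN_0/N)^N$. It follows that $N=\Omega(N_0)$.

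It remains to give a signal for each question $(\alpha,J)$ in such a set. Let $a\in\{0,1\}$ be its answer. As $\beta\to0$, the matrix $\Gamma_{\alpha,\beta}(y)$ tends to the diagonal indicator of the coordinates of $y$ that equal $\alpha$.

For the stationary iteration, take $M=W=I_p$ and $\phi=\xi=\mathbf 1_J$. The signal $\mathbf 1_J^T(I-\Gamma)^q\mathbf 1_J$ tends to $|J|-a$. Apply Lemma 5.6 with these two targets.

For GMRES, take $\lambda=1$ and $\lambda_0=0$, so that every $\omega_i$ is $1$. With $X=(1)\oplus\Gamma$ and $\xi=(1,2\cdot\mathbf 1_J)$, the signal tends to $1+4a$. Apply Lemma 5.7 with targets $1$ and $5$. $\square$

**Lemma 5.10.** *For $q$ above an absolute constant, the stationary iteration has a $\frac1{100}$-code of arity $1$ and length $N=\lfloor\frac18\log_2q\rfloor$.*

*Proof.* We first realize the Chebyshev recurrence. Fix $c>0$, and let $R$ be the rotation of $\mathbb R^2$ by $\pi/(2s)$. With $\mathbf e=(1,0)^T$, put
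$$w'=R^{s_1}\mathbf e,\qquad a=-w'-4cR^{-s_2}\mathbf e,\qquad w=(w',1)/\sqrt2.$$
Define $M_0$ on $\mathbb R^2\oplus\mathbb R$ by $M_0(u,u_3)=(R(u+u_3a),0)$. Then $M_0^{s_2}(I-\Gamma ww^T)M_0^{s_1}$ preserves $\mathbb R^2$, and acts on it as
$$R^s+2c\Gamma\,\mathbf e\mathbf e^T=\begin{pmatrix}2x&-1\\1&0\end{pmatrix},\qquad x=c\Gamma.\tag{3}$$

A small multiple of $M_0$ can be realized in a model. In $\mathbb R^3\oplus\mathbb R^3$, project orthogonally onto the graph of a matrix $Y$, then onto the second summand, then onto the diagonal, and then onto the first summand. On the first summand this product is $\frac12Y(I+Y^TY)^{-1}$. By the SVD, every matrix of norm at most $1/4$ has this form. The scalar multiple can be absorbed into $\phi$ in Lemma 5.6.

The $q$th power of (3) sends $\mathbf e$ to $(U_q(x),U_{q-1}(x))$, where $U_j$ is the Chebyshev polynomial of the second kind. Let $Q$ be the odd member of $\{q,q+1\}$. With a suitable sign, we obtain the signal
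$$f=\pm U_{Q-1}(x)=\frac{\cos(Q\arcsin x)}{\sqrt{1-x^2}}\qquad(|x|<1).$$

Encode $\chi$ by $\Gamma_\chi=16^{-N-1}+\sum_{i=1}^N\chi_i16^{-i}$, using $(\alpha_z,\beta_z)=(0,1)$. To read bit $z$, take $c=\pi16^z/Q$. Since $16^N\le\sqrt q$, we have $x=O(q^{-1/2})$ and
$$f(\Gamma_\chi)=\cos(\pi16^z\Gamma_\chi)+O(q^{-1/2}),$$
with absolute constants. Modulo $2$, the number $16^z\Gamma_\chi$ lies in $[\chi_z,\chi_z+1/15]$. So $|f(\Gamma_\chi)-(-1)^{\chi_z}|\le1/10$ for large $q$. Lemma 5.6 with targets $t_a=(-1)^a$ gives the code, with models of size $8$. $\square$

We can now finish the proof of Theorem 2.2. Corollary 5.5 and Lemma 5.9, with $p=1+\lfloor\sqrt m/16\rfloor$, give $\Omega(\nu\log(2m))$ for both methods. This settles bounded $q$. For larger $q$, Lemmas 5.8 and 5.10 give $\Omega(\nu q)$ for GMRES($r$) and $\Omega(\nu\log q)$ for the stationary iteration. In each case the larger of the two bounds is at least half their sum.

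## 6 Another Learning-Based Algorithm: Low Rank Approximation

The other polynomial overhead that survives in [BIW22, SO23] is the term $k\log(d/k)$ for the learned rank-$k$ approximation algorithm of [IVY19]. Both papers bound the pseudo-dimension of a proxy loss. We show that this term is necessary for the proxy.

In this section $A\in\mathbb R^{n\times d}$ has $\|A\|_F=1$, and the sketch $S\in\mathbb R^{m\times n}$ has one learned position per column. Put $B=A(SA)^\dagger SA$. For a set $J$ of $k$ columns, let $Z_J=(BB^T)^qB_J$. The proxy of [BIW22, Section 5.3] is
$$\hat L(S,A)=\|A-B\|_F^2+\min_{|J|=k}\|B-Z_JZ_J^\dagger B\|_F^2.$$

**Theorem 6.1.** *Suppose $k\ge2$, $d\ge4k$, $n\ge2m$, and the pattern has at least $k+1$ nonempty rows. For every $q\ge0$, the proxy class has pseudo-dimension $\Omega(nk\log(d/k))$.*

For $m\le d$ and constant accuracy, this matches the bound that [SO23] prove for the proxy. Our margins shrink exponentially with $q$, so the theorem gives no lower bound for the loss computed with an exact SVD.

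*Proof.* In each nonempty row of $S$, set one position to $1$ and call its column the row's *anchor*. At least $n/2$ positions remain. Let $g\ge2$ be the largest power of two with $2gk\le d$. Put
$$\beta=2g+1,\qquad G=4\sqrt d\,\beta^k,\qquad K=2G.$$
Each remaining position stores $x/K$, where $x=\sum_{j=1}^{k-1}x_j\beta^j$ and $x_j\in[g]$. It suffices to construct, for each position, an input that reads any chosen bit of any $x_j-1$.

*The input.* For the chosen digit $j$, let $D_j\subset[g]$ consist of the values for which the chosen bit is one. For the other digits, let $D_j=[g]$. Allocate coordinates of $\mathbb R^d$ to $k$ classes and two guards. Class $j<k$ has coordinates $(j,\pm a)$ for $a\in D_j$, and class $k$ has two coordinates. All vectors below vanish on unallocated coordinates.

- Let $F$ be the $k$-dimensional space of vectors that equal a constant $\theta_j$ on each class $j$, and equal $G\sum_j\theta_j$ on both guards.
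- Let $t^0$ equal $\pm a\beta^j$ at $(j,\pm a)$, zero on class $k$, and $\pm K'$ on the guards. Choose $K'\ge G$ so that $\|t^0\|=\sqrt2K$.
- Let $t^1$ equal $\pm1$ on the two coordinates of class $k$, and zero elsewhere.

Then $F,t^0,t^1$ are mutually orthogonal. To read position $(i,c)$ of $S$, put $t^1/(2\|t^1\|)$ in row $c$ of $A$. Put $t^0/(2\|t^0\|)$ in the row indexed by the anchor of $i$, and an orthonormal basis of $F$ in the rows indexed by $k$ other anchors. All other rows are zero. We ignore the normalization of $A$, which only rescales the loss.

*The loss.* The row space of $SA$ is $F\oplus\mathrm{span}(t)$, where $t=t^0+xt^1$. So $\|A-B\|_F^2=1/4$. After a rotation on the left and deletion of zero rows, $B$ consists of the basis of $F$ and the row $t/(2\|t\|)$. In these coordinates $BB^T=\mathrm{diag}(1,\dots,1,1/4)$.

If restriction to $J$ is not injective on $F$, then $Z_J$ is orthogonal to a unit vector in the first $k$ coordinates. The error $\|B-Z_JZ_J^\dagger B\|_F^2$ is then at least $1$.

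Otherwise, let $\phi_J\in F$ agree with $t$ on $J$, and let $z$ be the coordinate vector of $\phi_J/\|t\|$. The column space of $Z_J$ has normal vector $(-2^{-2q-1}z,1)$, so the error is
$$\frac{4^{-2q-1}\|z\|^2+1/4}{4^{-2q-1}\|z\|^2+1}<1.$$
Thus $\hat L$ is a fixed strictly increasing function of $\min_J\|\phi_J\|/\|t\|$, where $J$ ranges over the sets with injective restriction.

If such a $J$ contains a guard, then $\|\phi_J\|\ge K'\ge G$. Otherwise it contains one coordinate from each class, and $\phi_J$ equals $G(\pm x+\sum_{j<k}\pm a_j\beta^j)$ on the guards, with $a_j\in D_j$. Base-$\beta$ expansions with digits in $[-g,g]$ are unique. So this value can be zero exactly when $x_j\in D_j$ for all $j$, that is, when the chosen bit is one.

If the bit is one, some $J$ has $\|\phi_J\|\le\sqrt d\,\beta^k=G/4$. If it is zero, every $J$ has $\|\phi_J\|\ge G$. Since $\sqrt2K\le\|t\|\le2K$, the minimum ratio is below $1/8$ in the first case and at least $1/4$ in the second. A fixed threshold therefore reads the bit, and at least $\frac n2(k-1)\log_2g$ inputs are shattered. $\square$

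## Appendix A: Proof of Theorem 2.3

### A.1 Upper Bound

A $[0,1]$-valued class of pseudo-dimension $N$ has $(\epsilon,\delta)$-uniform convergence with $O(\epsilon^{-2}(N+\log(1/\delta)))$ samples [LLS01]. Approximate empirical risk minimization then learns with the same order of samples.

### A.2 Uniform Convergence Lower Bound

Apply Corollary 5.5 with $\eta=1/100$, obtaining $N=\Omega(N_-)$ pairs.

First take the uniform distribution on one pair. The loss of any $P_\chi$ takes two values that differ by at least $0.96$. The standard lower bound on binomial tails shows that $\Omega(\epsilon^{-2}\log(1/\delta))$ samples are needed. This also settles bounded $N$.

Next take the uniform distribution $u$ on the inputs $I_{z,0}$, and let $\hat u$ be the empirical distribution of $t$ samples. Let $\chi$ indicate the positive entries of $\hat u-u$. The signed deviations of $P_\chi$ and $P_{\mathbf 1-\chi}$ differ by at least $0.96\|\hat u-u\|_1$. So one of them has absolute value at least $0.48\|\hat u-u\|_1$.

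Binomial moment estimates give
$$\mathbb E\|\hat u-u\|_1=\Omega\big(\min\{1,\sqrt{N/t}\}\big),\qquad\mathbb E\|\hat u-u\|_1^2\le\min\{4,N/t\}.$$
By the Paley–Zygmund inequality, the deviation is $\Omega(\min\{1,\sqrt{N/t}\})$ with constant probability. Hence $t=\Omega(N/\epsilon^2)$.

### A.3 General Learning Lower Bound

If the pattern has $n_0$ empty rows, then every $P$ vanishes on $Z$. Lemmas 5.8 and 5.9 allow arbitrary $\eta$, so we may apply Corollary 5.5 with $\eta=\epsilon/4$. We obtain $N=\Omega(\nu(q+\log m))$ pairs for GMRES($r$), and $N=\Omega(\nu\log(2m))$ pairs for the stationary iteration.

For each $P$, choose a function $h_P:[N]\to\{0,1\}$ with $L(P;I_{z,1-h_P(z)})\ge1-\epsilon/2$. For all $z$, $a$ and $\chi$,
$$L(P;I_{z,a})\ge\mathbf 1[h_P(z)\ne a]-\epsilon/2,\qquad L(P_\chi;I_{z,a})\le\mathbf 1[\chi_z\ne a]+\epsilon/2.$$
Given labeled examples $(z,a)$, feed the inputs $I_{z,a}$ to an $(\epsilon,\delta)$-learner, and return $h_P$ for its output $P$. The two inequalities show that this agnostically $(2\epsilon,\delta)$-learns the class of all Boolean functions on $[N]$. Agnostic learning of a class of VC dimension $N$ requires $\Omega(\epsilon^{-2}(N+\log(1/\delta)))$ samples [AB99, Theorem 5.2]. $\square$

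## References

- [AB99] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.
- [BIW22] P. Bartlett, P. Indyk and T. Wagner. Generalization bounds for data-driven numerical linear algebra. *COLT*, 2022. arXiv:2206.07886.
- [BMM98] P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
- [DS96] B. DasGupta and E. Sontag. Sample complexity for learning recurrent perceptron mappings. *IEEE Trans. Inform. Theory*, 1996.
- [Emb03] M. Embree. The tortoise and the hare restart GMRES. *SIAM Review*, 2003.
- [GJ95] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- [GPS96] A. Greenbaum, V. Pták and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.*, 1996.
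- [GR17] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM J. Comput.*, 2017.
- [IVY19] P. Indyk, A. Vakilian and Y. Yuan. Learning-based low-rank approximations. *NeurIPS*, 2019.
- [KCBT24] M. Khodak, E. Chow, M.-F. Balcan and A. Talwalkar. Learning to relax: setting solver parameters across a sequence of linear system instances. *ICLR*, 2024.
- [KS98] P. Koiran and E. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Appl. Math.*, 1998.
- [LGM+20] I. Luz, M. Galun, H. Maron, R. Basri and I. Yavneh. Learning algebraic multigrid using graph neural networks. *ICML*, 2020.
- [LLS01] Y. Li, P. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.*, 2001.
- [Maa94] W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, 1994.
- [NN26] A. T. Nguyen and V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.
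- [Sak93] A. Sakurai. Tighter bounds of the VC-dimension of three-layer networks. *World Congress on Neural Networks*, 1993.
- [SO23] S. Sakaue and T. Oki. Improved generalization bound and learning of sparsity patterns for data-driven low-rank approximation. *AISTATS*, 2023. arXiv:2209.08281.
- [SS86] Y. Saad and M. Schultz. GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM J. Sci. Stat. Comput.*, 1986.
- [VL11] E. Vecharynski and J. Langou. Any admissible cycle-convergence behavior is possible for restarted GMRES at its initial cycles. *Numer. Linear Algebra Appl.*, 2011.
- [XZ02] J. Xu and L. Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. *J. Amer. Math. Soc.*, 2002.
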